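# Age of Information and Throughput in a Congested Shared Access Network with Overheard Acknowledgments: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a primary node that sends Bernoulli status updates from a first-come first-served queue, and $N$ saturated secondary nodes that use a common access probability. We ask how much the secondary nodes gain by adapting this probability to the acknowledgments (ACKs) of the primary link, when they know the model parameters but observe nothing else. For $N\ge2$, under explicit concavity and congestion conditions, the best secondary throughput subject to an average age limit $D$ falls short of its limiting value by $\Theta(D^{-3/2})$. Under the same conditions, the shortfall is $\Theta(D^{-1})$ without feedback and $\Theta(D^{-2})$ with full knowledge of the queue. The new exponent comes from an inequality that needs neither condition. It bounds the product of the idle probability and the mean square deviation of the service rate, for every policy driven by ACKs. A probing policy attains this bound up to a constant factor.

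## I. Introduction

Secondary users of a shared channel slow down the primary user. When the primary user sends status updates, the harm can be measured by its age of information (AoI) [2]. Kosta, Pappas, Ephremides and Angelakis [1] studied this setting with multipacket reception. They derived the average AoI for constant access probabilities and numerically maximized the secondary throughput under an age limit. A recent extension with energy harvesting and guard zones also keeps the access probability constant [3].

Adapting the access probability to the primary backlog, as in [4], requires information held by the primary transmitter. The ACKs of the primary receiver, in contrast, can be overheard. At first sight they are of little use. By the discrete-time Burke theorem [5], under a constant access probability the stationary ACK stream is Bernoulli, and its past is independent of the present backlog. To learn about the queue, the secondary nodes have to perturb it, and this costs throughput.

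Overheard feedback has been used for secondary access under stability and delay constraints [6]–[8], typically together with negative acknowledgments or sensing. Seddik and El-Sherif [9] formulate a partially observed control problem whose hidden state is the primary backlog, and propose a greedy algorithm. For an *observed* queue with a strictly convex service cost, Berry and Gallager [10] found that the excess cost decays essentially as the inverse square of the delay. Vineeth and Mukherji [11] study such laws for the state-dependent M/M/1 queue. To our knowledge, no corresponding law is known when only the departures are observed.

### A. Contribution

We determine this law in the network of [1]. The common access probability may be any randomized function of the past ACK times. Negative acknowledgments, timestamps and the private histories of the secondary nodes are not used.

Let $V$ be the mean square difference between the primary service and arrival rates, $I$ the fraction of slots in which the primary queue is empty, and $n\ge1$ a bound on its mean length. We prove that every such policy satisfies
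$$VI\ge c\,n^{-3}.$$
We also construct policies that attain this order over a wide range of $V$, with no logarithmic loss. Under the concavity and congestion conditions (5) below, these results give the exponent $3/2$. It lies strictly between the exponent $1$ of the constant policies of [1] and the Berry–Gallager exponent $2$.

The converse applies a concave functional to the posterior law of the backlog. The same expression appears as the cost of Keller's optimal inspection schedule [12]. The policy probes harder as evidence accumulates, an idea familiar from sequential experimentation [13].

## II. System Model

### A. Network model

Time is slotted. In slot $t\ge0$ the primary node generates $A_t$ updates, where the $A_t$ are i.i.d. Bernoulli($\lambda$). Updates join an infinite first-come first-served queue and can be sent from the next slot. The primary node transmits whenever it is backlogged, which is the choice $q_{pr}=1$ in [1].

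In slot $t$ the $N$ saturated secondary nodes transmit independently with a common probability $q_t$. Let $S_t$ indicate that a primary transmission in this slot would succeed. The backlog $Q_t$ and the ACK indicator $Z_t$ satisfy
$$Q_0=0,\qquad Z_t=S_t\mathbf 1\{Q_t>0\},\qquad Q_{t+1}=Q_t-Z_t+A_t. \tag{1}$$
A slot is *idle* if $Q_t=0$.

We compare three classes of policies. All may use the model parameters, the time $t$ and an independent common random seed.

- An *open-loop* policy uses nothing else.
- An *ACK-driven* policy also uses $Z_0,\dots,Z_{t-1}$.
- A *fully informed* policy uses the entire history, including $Q_t$.

### B. Physical layer model

We use the symmetric Rayleigh model of [1], with independent fading across slots. Against $k$ secondary transmitters, the primary link succeeds with probability $p(1-a)^k$. Against $k$ other secondary transmitters, a secondary link succeeds with probability $p_s(1-b)^k$, multiplied by $1-\kappa$ if the primary node transmits.

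Here $p$ and $p_s$ are the interference-free success probabilities. Each of $a,b,\kappa\in(0,1)$ has the form $\gamma h'/(h+\gamma h')$, where $\gamma$ is the SINR threshold and $h,h'$ are the mean received powers of the signal and of the interferer.

For access probability $q$, the primary service rate and the aggregate secondary throughput in an idle slot are
$$\mu=p(1-aq)^N,\qquad r=Np_s\,q(1-bq)^{N-1}. \tag{2}$$
Choosing $q_t$ is thus equivalent to choosing $\mu_t\in[p(1-a)^N,p]$, and we regard $r$ as a function $r(\mu)$. Given the history, $S_t$ and $A_t$ are independent with means $\mu_t$ and $\lambda$. Throughout, we assume $p(1-a)^N<\lambda<p$.

### C. Considered metrics

Write $\langle X_t\rangle=\frac1T\sum_{t<T}\mathbb E X_t$. The age $\Delta_t$ is $t$ minus the generation slot of the last update delivered before slot $t$. That slot is taken to be $-1$ before the first delivery. The two metrics are
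$$\Delta=\limsup_{T\to\infty}\langle\Delta_t\rangle,\qquad 
\mu_{\rm total}=\liminf_{T\to\infty}\big\langle r(\mu_t)(1-\kappa\mathbf 1\{Q_t>0\})\big\rangle .$$
We also use
$$\bar Q=\limsup_{T\to\infty}\langle Q_t\rangle,\qquad V_T=\langle(\mu_t-\lambda)^2\rangle,\qquad I_T=\langle\mathbf 1\{Q_t=0\}\rangle .$$
Put $v=\lambda(1-\lambda)$. The letters $c,C$ denote positive constants that depend on the model parameters and may change from line to line. Terms $o(1)$ refer to $T\to\infty$.

## III. Age of Information Formulation

For a constant rate $\mu>\lambda$, it is shown in [1] that
$$\Delta=\frac1\lambda+\frac{1-\lambda}{\mu-\lambda}-\frac{\lambda}{\mu^2}+\frac\lambda\mu. \tag{3}$$
For adaptive policies, the following comparison is sufficient.

**Lemma 1.** *Every policy satisfies $\bar Q\le\Delta\le2\bar Q/\lambda+C$. If $\bar Q<\infty$, then*
$$\langle\mu_t\mathbf 1\{Q_t>0\}\rangle=\lambda+o(1). \tag{4}$$

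*Proof.* Since service is in order, $Q_t$ is the number of arrivals in the last $\Delta_t-1$ slots. Hence $Q_t\le\Delta_t$.

Let $\Gamma_t$ be the largest $k\le t$ such that the last $k$ slots contain fewer than $\lambda k/2$ arrivals, or $0$ if there is no such $k$. Then $\Delta_t-1\le2Q_t/\lambda+\Gamma_t$. Hoeffding's inequality gives $\mathbb E\Gamma_t\le\sum_kke^{-\lambda^2k/2}<\infty$.

The left side of (4) equals $\lambda-\mathbb EQ_T/T$. The queue grows by at most one per slot, so $Q_T^2/2\le\sum_{t\le T}Q_t$. Therefore $\mathbb EQ_T=O(\sqrt T)$. ∎

## IV. Network Performance Analysis

We first express the throughput loss through $V_T$ and $I_T$. We then find how small ACK-driven policies can make these two quantities.

### A. Secondary throughput

Let $R=(1-\kappa)r(\lambda)$. This is the secondary throughput when the primary queue is always busy and is served exactly at its arrival rate. Our throughput results assume
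$$N\ge2,\qquad a<2b,\qquad \max_\mu r(\mu)<(1-\kappa)\big(r(\lambda)-\lambda r'(\lambda)\big). \tag{5}$$
The first two conditions make $r$ strictly concave on the relevant range. The third is a congestion condition: an idle slot is worth less to the secondary nodes than the extra primary service needed to create it.

**Lemma 2.** *Under (5), every policy with $\bar Q<\infty$ satisfies*
$$c\limsup_{T\to\infty}(V_T+I_T)\le R-\mu_{\rm total}\le C\limsup_{T\to\infty}(V_T+I_T).$$

*Proof.* Differentiating (2) gives
$$r'(\mu)=-\frac{p_s}{pa}\,\frac{(1-bq)^{N-2}(1-Nbq)}{(1-aq)^{N-1}} .$$
A second differentiation shows that $-r''(\mu)$ has the sign of
$$2b-a+bq\big((N-1)a-Nb\big).$$
This affine function of $q$ equals $2b-a>0$ at $q=0$ and $b-a/N>0$ at $q=1/(Nb)$. So $r''<0$ where $q\le1/(Nb)$, and $r'>0$ elsewhere.

Condition (5) forces $r'(\lambda)<0$, so $\lambda$ lies inside the concave range. The tangent at $\lambda$ is therefore strictly above $r$ at all other points. By compactness,
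$$g(\mu):=(1-\kappa)\big[r(\lambda)+r'(\lambda)(\mu-\lambda)-r(\mu)\big]$$
lies between $c(\mu-\lambda)^2$ and $C(\mu-\lambda)^2$.

With $\alpha=-(1-\kappa)r'(\lambda)$, we have the identity
$$\begin{aligned}R-r(\mu_t)(1-\kappa\mathbf 1\{Q_t>0\})={}&g(\mu_t)\mathbf 1\{Q_t>0\}+\big(R+\alpha\lambda-r(\mu_t)\big)\mathbf 1\{Q_t=0\}\\&+\alpha\big(\mu_t\mathbf 1\{Q_t>0\}-\lambda\big).\end{aligned}$$
By (5), the coefficient of $\mathbf 1\{Q_t=0\}$ lies between two positive constants. The first two terms together are thus comparable to $(\mu_t-\lambda)^2+\mathbf 1\{Q_t=0\}$. The last term averages to $o(1)$ by (4). ∎

The rest of this section does not use (5).

### B. A bound for all ACK-driven policies

For a finitely supported $f\ge0$ on $\{0,1,\dots\}$, define
$$\bar f(x)=\sum_{y\ge x}f(y),\qquad \Phi(f)=\sum_{x\ge0}\sqrt{f(x)\bar f(x)} .$$
Note that $\Phi(\beta f)=\beta\Phi(f)$ for $\beta\ge0$.

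For a probability law $\rho$, let $\rho^+(x)=(1-\lambda)\rho(x)+\lambda\rho(x-1)$ be the law after one slot of arrivals. Put $G(\rho)=\sum_{x\ge1}G_x$, where
$$G_x=\sqrt{\rho^+(x)\,\overline{\rho^+}(x)}-(1-\lambda)\sqrt{\rho(x)\bar\rho(x)}-\lambda\sqrt{\rho(x-1)\bar\rho(x-1)} .$$
Each $G_x$ is nonnegative by the Cauchy–Schwarz inequality.

Fix an ACK-driven policy, and let $\mathcal F_t$ be generated by the seed and $Z_0,\dots,Z_{t-1}$. Let $\pi_t$ be the law of $Q_t$ given $\mathcal F_t$, and $\rho_t$ the law of $Q_t-Z_t$ given $\mathcal F_{t+1}$. Then $\pi_{t+1}=\rho_t^+$. Unobserved arrivals raise $\Phi$, and the next lemma shows what the policy must pay to lower it again.

**Lemma 3.** *Every ACK-driven policy satisfies*
$$\langle G(\rho_t)\rangle\le\sqrt{V_TI_T/(1-\lambda)}+o(1).$$

*Proof.* Let $\nu_t=\mu_t(1-\pi_t(0))$ be the conditional probability of an ACK. Since $\mu_t$ is $\mathcal F_t$-measurable, the weights $f_z(x)=\mathbb P(Z_t=z,\ Q_t-Z_t=x\mid\mathcal F_t)$ are
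$$f_1(x)=\mu_t\pi_t(x+1)\ \ (x\ge0),\qquad f_0(0)=\pi_t(0),\qquad f_0(x)=(1-\mu_t)\pi_t(x)\ \ (x\ge1).$$
Using homogeneity and $\bar f_0(0)=1-\nu_t$, we obtain
$$\mathbb E[\Phi(\rho_t)\mid\mathcal F_t]=\Phi(f_0)+\Phi(f_1)=\Phi(\pi_t)-\big(1-\sqrt{1-\nu_t}\big)\sqrt{\pi_t(0)}. \tag{6}$$
Summing the definition of $G_x$ and using $\pi_{t+1}(0)=(1-\lambda)\rho_t(0)$ gives
$$\Phi(\pi_{t+1})=\Phi(\rho_t)+G(\rho_t)+\big(1-\sqrt{1-\lambda}\big)\sqrt{\pi_{t+1}(0)}. \tag{7}$$

Set $\Psi_t=\Phi(\pi_t)-(1-\sqrt{1-\lambda})\sqrt{\pi_t(0)}$. Equations (6) and (7) yield the exact balance
$$\mathbb E\,G(\rho_t)=\mathbb E[\Psi_{t+1}-\Psi_t]+\mathbb E\Big[\big(\sqrt{1-\lambda}-\sqrt{1-\nu_t}\big)\sqrt{\pi_t(0)}\Big]. \tag{8}$$
The law $\pi_t$ is supported on $\{0,\dots,t\}$, so $0\le\Psi_t\le\sqrt{t+1}$. Since $\nu_t\le\mu_t$,
$$\sqrt{1-\lambda}-\sqrt{1-\nu_t}\le\frac{|\mu_t-\lambda|}{\sqrt{1-\lambda}} .$$
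Now average (8) over $t<T$ and apply the Cauchy–Schwarz inequality, noting that $\langle\pi_t(0)\rangle=I_T$. ∎

**Lemma 4.** *Every finitely supported law $\rho$ with mean $m$ satisfies*
$$(4m+2)^{-1/2}\le2\sqrt{\rho(0)}+32\,m\,G(\rho)/v .$$

*Proof.* Let $k$ be the largest integer with $\bar\rho(k)\ge1/2$. Markov's inequality gives $k\le2m$. For $x\le k$, let $h(x)=\rho(x)/\bar\rho(x)$ be the hazard rate. Since $\sum_{x\le k}h(x)\ge1-\bar\rho(k+1)>1/2$, some $x^*\le k$ has $h(x^*)\ge1/(4m+2)$.

For $1\le x\le k$, put
$$\theta=(1-\lambda)\bar\rho(x),\quad \theta'=\lambda\bar\rho(x-1),\quad u=\sqrt{h(x)},\quad u'=\sqrt{h(x-1)} .$$
Then $\theta+\theta'\le1$ and $\theta\theta'\ge v/4$. Multiplying by the conjugate gives
$$G_x=\sqrt{(\theta u^2+\theta'u'^2)(\theta+\theta')}-(\theta u+\theta'u')\ge\frac{\theta\theta'(u-u')^2}{2\max(u,u')}\ge\frac v8\big(\sqrt u-\sqrt{u'}\big)^2 .$$
The final bound is trivial if $u=u'=0$. Summing the increments of $h^{1/4}$ and using the Cauchy–Schwarz inequality,
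$$h(x^*)^{1/4}\le\rho(0)^{1/4}+\sqrt{8kG(\rho)/v}.$$
Squaring proves the lemma. ∎

**Theorem 1.** *There is $c>0$, depending only on $\lambda$, such that for every $n\ge1$ and every ACK-driven policy with $\bar Q\le n$,*
$$\liminf_{T\to\infty}V_TI_T\ge c\,n^{-3}.$$

*Proof.* Let $m_t$ be the mean of $\rho_t$. For large $T$ we have $\langle m_t\rangle\le2n$. Since $Q_0=0$, we also have $\langle\rho_t(0)\rangle\le I_T/(1-\lambda)$.

Choose $t<T$ uniformly at random. By Markov's inequality, the three events
$$m_t\le8n,\qquad\rho_t(0)\le4I_T/(1-\lambda),\qquad G(\rho_t)\le4\langle G(\rho_t)\rangle$$
hold together with probability at least $1/4$. Apply Lemma 4 to one such outcome, and then Lemma 3. This gives
$$c\,n^{-1/2}\le\sqrt{I_T}+n\sqrt{V_TI_T}+o(1).$$
By (4),
$$\lambda I_T=\langle(\mu_t-\lambda)\mathbf 1\{Q_t>0\}\rangle+o(1)\le\sqrt{V_T}+o(1),$$
so $I_T^3\le CV_TI_T+o(1)$. Hence $X_T=n^3V_TI_T$ satisfies $c\le X_T^{1/6}+X_T^{1/2}+o(1)$, which proves the claim. ∎

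### C. A probing policy

The idea is as follows. Over $n^2$ slots, the unseen arrivals move the backlog by about $n$. Sweeping this range at an excess service rate $1/W$ adds about $n/W$ to $\sum(\mu_t-\lambda)^2$. If the queue empties during the sweep, about $W$ idle slots pass before this is noticed. Two refinements remove the logarithmic factors: alarms are confirmed by increasingly fast tests, and shallow sweeps guard the intervals between deep ones.

**Theorem 2.** *Fix $0<\epsilon<1/2$. For every sufficiently large power of two $n$, and every power of two $W\in[n^\epsilon,n^{1-\epsilon}]$, there is an ACK-driven policy with*
$$\bar Q\le Cn,\qquad\limsup_{T\to\infty}V_T\le\frac{C}{nW},\qquad\limsup_{T\to\infty}I_T\le\frac{CW}{n^2},$$
*where $C$ does not depend on $n$ or $W$.*

*Proof.* Define
$$P_t=\sum_{k<t}(\mu_k-\lambda),\quad U_t=\sum_{k<t}S_k\mathbf 1\{Q_k=0\},\quad M_t=\sum_{k<t}\big[(A_k-\lambda)-(S_k-\mu_k)\big].$$
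The *push* of a time interval is the increment of $P$, its *waste* is the increment of $U$, and its *effort* is the sum of $(\mu_k-\lambda)^2$. By (1),
$$Q_t-Q_s=(M_t-M_s)-(P_t-P_s)+(U_t-U_s). \tag{9}$$
If $s$ is the last idle slot before $t$, this gives
$$Q_t\le1+(M_t-M_s)-(P_t-P_s). \tag{10}$$
For any $s<t$, applying (9) up to the last idle slot in $[s,t)$, if there is one, gives
$$U_t-U_s\le1+\max_{s\le k<t}\big[(P_k-P_s)-(M_k-M_s)\big]. \tag{11}$$

With respect to the full history, $M$ is a martingale, and each increment lies conditionally in an interval of length $2$. From any stopping time $s$, the maximal Azuma–Hoeffding inequality gives, for either sign,
$$\mathbb P\Big(\max_{k\le m}\pm(M_{s+k}-M_s)\ge x\ \Big|\ \text{history}\Big)\le e^{-x^2/(2m)}. \tag{12}$$
The same holds separately for the sums of $A_k-\lambda$ and of $S_k-\mu_k$.

*Step 1: the policy.* Let $K=2^{15}$. Let $\ell$ and $J$ be the least integers with $2^\ell\ge\ln n$ and $4^J\ge8\ln n$.

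A **check** of scale $w$ has stages $i=0,\dots,\ell$. Stage $i$ uses the rate $\lambda+K4^i/w$ for $m_i=w^28^{-i}/K$ slots. Its push is $w_i=w2^{-i}$ and its effort is $K2^i$. The stage raises an *alarm* if it yields fewer than $\lambda m_i+w_i/2$ ACKs. The check ends after the first stage without an alarm, or after stage $\ell$. It is *positive* if all stages raise alarms. A check lasts at most $2w^2/K$ slots, and its push lies in $[w,2w)$.

An **operation** with parameters $(w,z,y)$ consists of a sweep and a retreat. The *sweep* repeats checks of scale $w$ until one is positive or their total push is at least $z$. In either case, the *retreat* then uses the rate $\lambda-1/w$ for $yw$ slots. Its push is $-y$ and its effort is $y/w$.

Time is divided into **periods** of $n^2$ slots. Each period has $L=16^J$ equal blocks, numbered $0,\dots,L-1$. The *level* of block $k$ is the least $j\ge0$ such that $16^{J-j}$ divides $k$. There are at most $16^j$ blocks of level $j$. Such a block starts with the operation
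$$w=W_j:=16^jW,\qquad y=y_j:=2^{-j}n,\qquad z=\begin{cases}2n,&j=0,\\ y_j,&j\ge1,\end{cases}$$
and uses the rate $\lambda$ in its remaining slots.

Since $L=O(\ln^2n)$, the following hold for large $n$:

- All lengths are integers, and all $w_i\ge40$.
- All rates are admissible and at least $\lambda/2$.
- Each operation lasts $O(nW_J)$ slots, and so fits in its block.
- The overshoots of the sweeps are small:
$$2LW_J\le y_J/2. \tag{13}$$

All estimates below are conditional on the history at the start of a period. Their constants do not depend on that history.

*Step 2: one check.* Call stage $i$ *calm* if, on each of its subintervals, both $|\sum(A_k-\lambda)|$ and $|\sum(S_k-\mu_k)|$ are at most $w_i/20$. By (12), a stage that is run fails to be calm with conditional probability at most
$$4e^{-K2^i/3200}\le4e^{-10\cdot2^i}=:e_i .$$
We record three facts.

(a) A calm stage with no idle slot yields at least $\lambda m_i+19w_i/20$ ACKs, so it raises no alarm. Hence a check is positive without containing an idle slot with probability at most $e_\ell\le4n^{-10}$.

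(b) A calm stage that starts with backlog at most $w_i/4$ yields at most $\lambda m_i+w_i/4+w_i/20$ ACKs, so it raises an alarm. By (a) it contains an idle slot. By (10) its final backlog is at most $1+w_i/10\le w_i/8=w_{i+1}/4$. By induction, a check that starts with backlog at most $w/4$ is positive with probability at least $1-\sum_ie_i\ge3/4$.

(c) Condition on the history at the first idle slot of a check. By (12), $M$ stays within $w/10$ of its current value for the rest of the check with probability at least $1-2e^{-K/400}\ge3/4$. In that case (10) shows that the check ends with backlog at most $1+w/5\le w/4$.

*Step 3: one operation.* Let $H$ be the number of checks in the sweep that contain an idle slot. By (b) and (c), from the first idle slot of any check, the sweep ends no later than the next check with probability at least $1/2$. Thus $\mathbb P(H\ge k+2)\le\mathbb P(H\ge k)/2$ for $k\ge1$, and
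$$\mathbb EH\le4\,\mathbb P(H\ge1).$$
By (11) and (12), the expected waste of a check from its first idle slot onward is at most $Cw$.

Next let $s$ be the first idle slot of the retreat, if there is one. By Hoeffding's lemma, $\exp\{\frac2w[-(M_{s+k}-M_s)-k/w]\}$ is a supermartingale. So the maximum in (11) exceeds $x$ with probability at most $e^{-2x/w}$, and the expected waste from $s$ to the end of the retreat is at most $1+w/2$. Combining the sweep and the retreat,
$$\mathbb E[\text{waste of the operation}]\le Cw\,\mathbb P(\text{the operation contains an idle slot}). \tag{14}$$

Stage $i+1$ is run only if stage $i$ contains an idle slot or is not calm. There are at most $z/w+1$ checks, each with effort at most $2K2^\ell$. Since $y\le z$,
$$\mathbb E[\text{effort of the operation}]\le\Big(\frac zw+1\Big)\Big(K+\sum_iK2^{i+1}e_i\Big)+2K2^\ell\,\mathbb EH+\frac yw\le C\Big(\frac zw+\ln n\Big). \tag{15}$$

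*Step 4: effort and waste in a period.* By (15), the expected effort in a period is at most
$$C\sum_{j=0}^J16^j\Big(\frac{2^{-j}n}{16^jW}+\ln n\Big)\le\frac{Cn}{W}.$$
This proves the bound on $V_T$.

Consider a block of level $j\ge1$. Let $s$ be the start of the retreat in the most recent block of level less than $j$, which lies in the same period. Let $t$ be any slot of the current operation. Then $t-s\le16^{1-j}n^2$. The push between $s$ and $t$ has three parts:

- The retreat starting at $s$ contributes at most $-2y_j$.
- Each intervening block has level at least $1$ and contributes at most $2W_J$.
- The current operation contributes at most $y_j+2W_J$.

By (13), $P_t-P_s\le-y_j/2$. If $Q_t=0$, then (9) forces $M_t-M_s\le-y_j/2$. By (12), the operation therefore contains an idle slot with probability at most $e^{-4^j/128}$.

For a slot $t$ after the operation of a block, take $s$ to be the start of that block's own retreat. Then $P_t-P_s\le-y_J$ and $t-s\le n^2/L$. So this part of the block contains an idle slot with probability at most $e^{-4^J/2}\le n^{-4}$.

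By (14), the expected waste in a period is at most
$$CW+C\sum_{j\ge1}16^j\cdot16^jW\,e^{-4^j/128}+n^{-2}\le CW .$$
Since $\mu_t\ge\lambda/2$, we have $\mathbb EU_T\ge\lambda TI_T/2$. This proves the bound on $I_T$.

*Step 5: the backlog.* Measure time, $M$ and $P$ from the start of a period, and let $x$ be the initial backlog. Let $\xi$ be the range of $M$ over the period. Doob's inequality gives $\mathbb E\xi^2\le Cn^2$. Let $B$ be the event that some check in the period is positive without containing an idle slot. By (a), $\mathbb P(B)\le4n^{-8}$.

Outside $B$, every completed sweep with no idle slot has push at least $z\ge y$. Fix $t\le n^2$.

- If no idle slot precedes $t$ in the period, then $Q_t=x+M_t-P_t$ with $P_t\ge0$. If moreover $t=n^2$, the block of level $0$ gives $P_t\ge n$.
- Otherwise let $s$ be the last idle slot before $t$. The block containing $s$ contributes at least $-n$ to $P_t-P_s$, and each later block contributes at least $0$. By (10), $Q_t\le1+n+\xi$.

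On $B$ we use $Q_t\le x+n^2$. It follows that $\mathbb EQ_t\le x+Cn$ throughout the period. With $Y=x+M_{n^2}-n$, it also follows that
$$Q_{n^2}^2\le Y^2+(1+n+\xi)^2+\mathbf 1_B\big[(x+n^2)^2-Y^2\big].$$
Since $|M_{n^2}|\le2n^2$, the bracket is at most $8n^2(x+n^2)$. Also $\mathbb EY^2\le(x-n)^2+n^2$. For large $n$, therefore,
$$\mathbb EQ_{n^2}^2\le x^2-nx+Cn^2 .$$
Summing over periods shows that the expected initial backlog, averaged over periods, is at most $Cn$. Hence $\bar Q\le Cn$. ∎

## V. Optimization Formulation

### A. Maximum throughput under an age limit

Let $R_{\rm open}(D)$, $R_{\rm ack}(D)$ and $R_{\rm full}(D)$ be the suprema of $\mu_{\rm total}$ subject to $\Delta\le D$ over the three classes of policies.

**Theorem 3.** *Under (5), as $D\to\infty$,*
$$R-R_{\rm open}(D)=\Theta(D^{-1}),\qquad R-R_{\rm ack}(D)=\Theta(D^{-3/2}),\qquad R-R_{\rm full}(D)=\Theta(D^{-2}).$$
*The first order is attained by a constant access probability.*

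The last exponent is that of [10]. We include its short proof because the present model is different.

*Proof.* Let $D\ge2$. By Lemma 1 every feasible policy has $\bar Q\le D$. By Lemma 2 it suffices to estimate $V_T+I_T$.

*ACK-driven policies.* Since $V_T+I_T\ge2\sqrt{V_TI_T}$, Theorem 1 gives a loss of at least $cD^{-3/2}$. Conversely, apply Theorem 2 with $n$ a power of four and $W=\sqrt n$. The loss is at most $Cn^{-3/2}$, and $\Delta\le Cn$ by Lemma 1. Take the largest such $n$ with $Cn\le D$.

*Open-loop policies.* The constant rate $\lambda+\delta$ has $\Delta\le C/\delta$ by (3), and $V_T+I_T\le C\delta+o(1)$ by (4). This gives a loss of $O(1/D)$.

Under any open-loop policy, the sequence $(S_t)$ is independent of $(A_t)$. A binomial$(m,\lambda)$ variable has point masses $O(m^{-1/2})$, so
$$\mathbb E\Big|\sum_{k=t}^{t+m-1}(A_k-S_k)\Big|\ge c_0\sqrt m$$
for some $c_0>0$. The sum equals $Q_{t+m}-Q_t-(U_{t+m}-U_t)$. Averaging over $t$ gives $2D+m\liminf I_T\ge c_0\sqrt m$. The choice $m=\lceil(4D/c_0)^2\rceil$ yields $\liminf I_T\ge c/D$.

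*Fully informed policies.* Let $f(x)=(1-1/D)^x$. Given the history, the expectation of $f(Q_{t+1})/f(Q_t)$ is $1-\lambda/D$ in an idle slot. In any other slot it is
$$\Big(1-\frac\lambda D\Big)\Big(1+\frac{\mu_t}{D-1}\Big)=1+\frac{v+(\mu_t-\lambda)(D-\lambda)}{D(D-1)} .$$
Consequently,
$$D(D-1)\,\mathbb E[f(Q_{t+1})-f(Q_t)]\ge\mathbb E\Big[\frac v2f(Q_t)-CD^2(\mu_t-\lambda)^2-CD\,\mathbf 1\{Q_t=0\}\Big].$$
The left side averages to $o(1)$. Jensen's inequality gives $\liminf\langle f(Q_t)\rangle\ge f(D)\ge1/4$. Hence $\liminf(V_T+I_T)\ge cD^{-2}$.

To attain this order, let $\omega(x)=(x+k)^2e^{-x/n}$. Use the rate $\lambda$ at backlog $0$. At backlog $x\ge1$, use the rate $\mu(x)$ defined by
$$\frac{\lambda(1-\mu(x))}{(1-\lambda)\mu(x)}=\frac{\omega(x)}{\omega(x-1)} .$$
Then $|\mu(x)-\lambda|\le C\big(\frac1{x+k}+\frac1n\big)$, so the rates are admissible for a large fixed $k$ and all large $n$. By detailed balance, the stationary weights are $\omega(0)$ at $0$ and $\omega(x)/(1-\mu(x))$ at $x\ge1$. Their sum is of order $n^3$. Thus $\bar Q=O(n)$, $\lim V_T=O(n^{-2})$ and $\lim I_T=O(n^{-3})$. Take $n$ to be a small multiple of $D$. ∎

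### B. Minimum age under a throughput requirement

Inverting the bounds just proved settles the order of the other problem in [1]. Under (5), as $\varepsilon\downarrow0$, the infimum of the average age subject to $\mu_{\rm total}\ge R-\varepsilon$ is as follows.

| Policy class | Minimum average age |
|---|---|
| Open-loop | $\Theta(\varepsilon^{-1})$ |
| ACK-driven | $\Theta(\varepsilon^{-2/3})$ |
| Fully informed | $\Theta(\varepsilon^{-1/2})$ |

## VI. Numerical Example

We check that (5) holds for radio parameters taken from [1]. The primary and secondary powers are 10 mW and 0.1 mW, the path loss exponent is 4, the noise power is $-121$ dBm, and $\gamma=-3$ dB. We take the distance to every receiver to be 150 m for the primary transmitter and 40 m for a secondary transmitter. Then $p\approx p_s\approx1$, $a\approx0.498$, $b\approx0.334$ and $\kappa\approx0.202$, so $a<2b$.

For $N=10$ and $\lambda=0.5$, equation (2) gives $r(\lambda)\approx0.890$ and $r'(\lambda)\approx-1.43$, so $R\approx0.71$. The two sides of the congestion condition are about $1.16$ and $1.28$. Its right side increases with $\lambda$ by concavity, so Theorem 3 applies for all $0.5\le\lambda<p$.

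The constants in Theorem 2 were chosen to simplify the proof. We make no claim about the gain of that policy at moderate $D$.

## VII. Conclusion

We have determined, up to constant factors, what the primary ACKs are worth to a symmetric secondary network under the conditions (5). They improve the throughput shortfall from order $D^{-1}$ to order $D^{-3/2}$, and no ACK-driven choice of the common access probability achieves a better order. The obstacle is the inequality $VI\ge cn^{-3}$: a controller that sees only departures must either vary the service rate or let the queue idle.

The leading constant remains open. So do the throughput law outside (5), which includes the case $N=1$, and the value of the private observations of the secondary nodes.
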